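# Zeros of quasi-kernel polynomials generated by short recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund identified the zeros of a quasi-kernel polynomial with the reciprocal eigenvalues of a nonderogatory matrix formed from the recurrence coefficients. For full Hessenberg recurrences and strictly decreasing residual norms, it is known that these zeros can be prescribed at all steps simultaneously. We prove converses of Freund's theorem for short recurrences. For complex three-term recurrences with nonzero outer coefficients, as in QMR without look-ahead, and for every possible convergence curve, we determine exactly how many zeros can be given generic values at each step. If the curve is strictly decreasing, then $m_n\le n$ generic zeros can be prescribed at step $n$, $n=1,\dots,N$, if, and only if, $m_1+\dots+m_n\le 2n-1$ for all $n$. Generic complete zero sets can then be prescribed at $\lfloor\log_2N\rfloor+1$ steps, and at no more. For $(b+2)$-term recurrences and strictly decreasing curves, we show that arbitrary finite nonzero zeros, with arbitrary multiplicities, can be prescribed at any steps with $n_{i+1}>n_i+\lceil n_i/b\rceil$. The resulting number of steps is optimal up to an additive constant depending on $b$.

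*Keywords:* Quasi-kernel polynomials; harmonic Ritz values; quasi-minimal residual algorithm; short recurrences; inverse eigenvalue problem; prescribed convergence.

## 1. Introduction

In 1992, Freund [7] introduced quasi-kernel polynomials as a common description of the residual polynomials of the generalized minimal residual method (GMRES) [18] and the quasi-minimal residual method (QMR) [8]. His main result, [7, Theorem 5.2], states that the reciprocal zeros of the $n$th such polynomial are the eigenvalues of an explicit $n\times n$ matrix $C_n$, with one Jordan block for each eigenvalue. In the case of GMRES, the zeros are now called harmonic Ritz values (see [14,15]).

This result does not say which zeros and Jordan forms actually occur, or how the zeros at different steps are related. For long recurrences, these questions have been answered. Greenbaum, Pták and Strakoš [11] showed that the spectrum and the GMRES residual norms can be chosen independently, and Duintjer Tebbens and Meurant [5] added the Ritz values. Du, Duintjer Tebbens and Meurant [4] proved that any strictly decreasing residual norms are compatible with any finite nonzero harmonic Ritz values at all steps, and they also settled the case of stagnation. Related inverse problems have been studied for block methods [12] and for tridiagonal Toeplitz systems [2].

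The construction in [4] uses a full Hessenberg matrix. Quasi-kernel polynomials, however, were designed for short recurrences, where this matrix is banded. The closest earlier work for that case is by Duintjer Tebbens and Meurant [6]. They prescribed the spectrum together with the (quasi-)residual norms of the biconjugate gradient method and QMR, and they discussed sequences of norms that cannot occur. In the present terms, this concerns the zeros of the last polynomial. For the inverse problem of a tridiagonal matrix with one or two given spectra, see [3]. We know of no result on prescribing zeros of quasi-kernel polynomials at several steps of a short recurrence.

Here we solve this problem for three-term recurrences and generic zeros. For every possible convergence curve, including curves with stagnation, and for any numbers of zeros selected at the individual steps, we compute the dimension of the attainable set. This yields a necessary and sufficient condition for generic values to be attainable. For strictly decreasing curves and any bandwidth, we also show that all Jordan forms permitted by Freund's theorem occur simultaneously at sufficiently separated steps. It follows that, for a fixed bandwidth and a strictly decreasing curve, complete zero sets can be chosen freely at about $\log N$ of the first $N$ steps, in contrast to all $N$ steps in [4]. We determine the constant in front of the logarithm.

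Section 2 recalls the facts needed from [7], and Section 3 parametrizes three-term recurrences with a given convergence curve. The main result, Theorem 4.3, is proved in Section 4. Section 5 treats arbitrary zeros and longer recurrences. The results are applied to QMR in Section 6. Section 7 contains two examples that show their limits, and Section 8 lists open questions.

Matrices and polynomials are complex unless we say otherwise. We write $\mathscr P_n$ for the polynomials of degree at most $n$, $e_j$ for the $j$th unit vector, and $M^{\mathrm H}$ for the conjugate transpose of $M$. A property holds for *generic* points of a complex vector space if it holds outside a proper algebraic subset. The *dimension* of a set is that of its Zariski closure. Exact arithmetic is assumed.

## 2. Quasi-kernel polynomials and convergence curves

This section fixes the class of recurrences and collects known results.

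### 2.1. The setting

Let $H=[h_{jk}]$ be an $(N+1)\times N$ upper Hessenberg matrix of rank $N$ with $h_{j+1,j}\ne0$ for $j<N$. Its leading $(n+1)\times n$ and $n\times n$ submatrices are denoted by $H_n$ and $\tilde H_n$. The *basis polynomials* $\varphi_j$, of degree $j$, are defined by $\varphi_0=1$ and

$$\lambda[\varphi_0\ \cdots\ \varphi_{N-1}]=[\varphi_0\ \cdots\ \varphi_N]H. \tag{2.1}$$

We allow $h_{N+1,N}=0$, which corresponds to termination of an iteration. In that case, $\varphi_N$ is defined by (2.1) with this entry replaced by 1. Each $\varphi_n$ is a multiple of the characteristic polynomial of $\tilde H_n$.

Let $z_n$ minimize $\|e_1-H_nz\|_2$ over $z\in\mathbb C^n$. The $n$th *quasi-residual norm* and the $n$th *quasi-kernel polynomial* are

$$f_n:=\|e_1-H_nz_n\|_2,\qquad \psi_n:=1-\lambda[\varphi_0\ \cdots\ \varphi_{n-1}]z_n,$$

and $f_0:=1$, $\psi_0:=1$. If $h_{n+1,n}\ne0$, then [7, Theorem 3.2] and its proof give

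$$f_n^{-2}=\sum_{j=0}^n|\varphi_j(0)|^2,\qquad \psi_n=f_n^2\sum_{j=0}^n\overline{\varphi_j(0)}\,\varphi_j. \tag{2.2}$$

If $h_{N+1,N}=0$, then $z_N=\tilde H_N^{-1}e_1$, so that $f_N=0$ and $\psi_N=\varphi_N/\varphi_N(0)$.

**Theorem 2.1** (Freund [7, Theorem 5.2]). *Let $C_n:=\tilde H_n^{\mathrm H}(H_n^{\mathrm H}H_n)^{-1}$. Then $\psi_n(\lambda)=\det(I-\lambda C_n)$, and $C_n$ is nonderogatory, i.e., each eigenvalue has geometric multiplicity one.*

This remains true for $n=N$ and $h_{N+1,N}=0$, since $C_N$ is then similar to $\tilde H_N^{-1}$.

### 2.2. Banded matrices with a given convergence curve

By a *convergence curve* we mean a sequence $f$ with

$$1=f_0\ge f_1\ge\dots\ge f_{N-1}>f_N\ge0.$$

Step $n$ is *active* if $f_n<f_{n-1}$, and *stagnant* otherwise. By (2.2), step $n$ is stagnant exactly if $\varphi_n(0)=0$, and then $\psi_n=\psi_{n-1}$. Hence nothing is lost by requiring the last step to be active.

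**Definition 2.2.** For $b\ge1$, let $\mathscr H_b(f)$ be the set of matrices $H$ as in Section 2.1 that have the quasi-residual norms $f$ and satisfy

$$h_{jk}=0\quad\text{for }k>j+b,\qquad h_{j,j+b}\ne0\quad\text{for }1\le j\le N-b. \tag{2.3}$$

Thus (2.1) is a $(b+2)$-term recurrence. Denote the active steps by $j_1<\dots<j_L=N$, put $j_0:=0$, and set

$$p_l:=\frac{\varphi_{j_l}}{\varphi_{j_l}(0)},\qquad \Psi_l:=\psi_{j_l},\qquad \sigma_l:=\frac{f_{j_l}^2}{f_{j_{l-1}}^2}.$$

From (2.2) and the sentence following it,

$$\Psi_0=1,\qquad \Psi_l=\sigma_l\Psi_{l-1}+(1-\sigma_l)p_l,\quad l=1,\dots,L. \tag{2.4}$$

Here $0<\sigma_l<1$ for $l<L$, and $0\le\sigma_L<1$. In particular, $\deg\Psi_l=j_l$.

**Lemma 2.3.** *Let $\varphi_0=1,\varphi_1,\dots,\varphi_N$, with $\deg\varphi_j=j$, satisfy a recurrence (2.1), (2.3). Assume that $\varphi_n(0)=0$ exactly at the stagnant steps of $f$. Then suitable nonzero multiples of the $\varphi_j$ are the basis polynomials of some $H\in\mathscr H_b(f)$. If the $\varphi_j$ are real, $H$ can be chosen real.*

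**Proof.** Rescaling the polynomials preserves (2.3). Choose positive factors so that $|\varphi_n(0)|^2=f_n^{-2}-f_{n-1}^{-2}$ at each active step with $f_n>0$, and use (2.2). If $f_N=0$, replace $h_{N+1,N}$ by 0. The rank remains $N$ because $\varphi_N(0)\neq0$. □

## 3. A coupled recurrence relation

We now take $b=1$. By (2.3), a common zero of $\varphi_n$ and $\varphi_{n-1}$ would be a zero of $\varphi_{n-2},\dots,\varphi_0$. Hence two consecutive steps cannot both be stagnant. We call $f$ *admissible* if it obeys this restriction, i.e., if

$$g_l:=j_l-j_{l-1}\in\{1,2\},\quad l=1,\dots,L.$$

For admissible $f$, consider the recurrences

$$p_0=q_0=1,\qquad p_l=p_{l-1}+\lambda\alpha_lq_{l-1},\qquad q_l=p_l+\gamma_lq_{l-1}, \tag{3.1}$$

with parameters $\alpha_l\in\mathscr P_{g_l-1}$ and $\gamma_l\in\mathbb C$. They are a form of the familiar coupled two-term recurrences [9], with composite steps [1] where $g_l=2$. The parameters are called *regular* if each $\alpha_l$ is nonzero of exact degree $g_l-1$ and each $\gamma_l$ is nonzero.

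For regular parameters, $\deg p_l=\deg q_l=j_l$. Moreover,

$$\gcd(p_l,q_l)=\gcd(p_l,q_{l-1})=\gcd(p_{l-1},q_{l-1})=\dots=1. \tag{3.2}$$

**Proposition 3.1.** *Let $f$ be admissible. The sequences $p_1,\dots,p_L$ that belong to matrices in $\mathscr H_1(f)$ are exactly those generated by (3.1) with regular parameters. In particular, $\mathscr H_1(f)\ne\emptyset$.*

**Proof.** By Lemma 2.3, it suffices to describe, up to scaling, the three-term sequences $\varphi_n$ that vanish at 0 exactly at the stagnant steps. We use induction on $l$, and show at the same time that

$$\operatorname{span}\{\varphi_{j_l},\varphi_{j_l-1}\}=\operatorname{span}\{p_l,\lambda q_{l-1}\},\quad l\ge1. \tag{3.3}$$

Let $n=j_l$. By (2.3) and (3.3), the possible choices for $\varphi_{n+1}$ are exactly the nonzero multiples of

$$\lambda p_l+\gamma_l\lambda q_{l-1}+cp_l=\lambda q_l+cp_l,\qquad \gamma_l\ne0,\ c\in\mathbb C.$$

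For $l=0$, they are the nonzero multiples of $\lambda q_0+cp_0$.

Step $n+1$ is active exactly if $c\ne0$. Then $p_{l+1}=p_l+\lambda\alpha_{l+1}q_l$ with an arbitrary nonzero constant $\alpha_{l+1}=1/c$. If $c=0$, the possible choices for $\varphi_{n+2}$ are

$$(a\lambda+a')\lambda q_l+c'p_l,\qquad a\ne0,\ c'\ne0.$$

This gives the same formula for $p_{l+1}$, now with an arbitrary $\alpha_{l+1}$ of degree one. In both cases, (3.3) holds for $l+1$. □

## 4. Zeros for three-term recurrences

Throughout this section, $b=1$ and $f$ is a fixed admissible curve. We first compute the rank of the map from the parameters to any subfamily of the $\Psi_l$, and then pass to individual zeros.

### 4.1. Preliminaries

Let $X_l$ be the vector space of parameters $(\alpha_1,\gamma_1,\dots,\gamma_{l-1},\alpha_l)$. Its dimension is

$$D_l:=j_l+l-1,\quad l\geq 1,\qquad\text{and we put } D_0:=0. \tag{4.1}$$

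Let $Y_l:=X_l\oplus\mathbb C$ be the space that also includes $\gamma_l$, and let $Y_0:=\{0\}$. By (3.1) and (2.4), $p_l$ and $\Psi_l$ are polynomial maps on $X_l$, and $q_l$ is a polynomial map on $Y_l$.

With $g:=g_{l+1}$, we have $X_{l+1}=Y_l\oplus\mathscr P_{g-1}$. We identify $Y_{l+1}$ with $Y_l\oplus\mathscr P_g$ by means of $E:=\gamma_{l+1}+\lambda\alpha_{l+1}$, so that

$$q_{l+1}=p_l+Eq_l. \tag{4.2}$$

A dot denotes the derivative with respect to the parameters in a direction $v$. For a regular point $y\in Y_l$ and a subspace $T\subseteq Y_l$ of directions, define

$$\kappa(y,T):=\text{codimension of }\{\dot q_l\mid v\in T\}+\mathbb Cq_l\text{ in }\mathscr P_{j_l}.$$

Equivalently, $\kappa(y,T)$ is the codimension of the image $V$ of $\{\dot q_l\mid v\in T\}$ in the ring $R:=\mathbb C[\lambda]/(q_l)$.

We shall use repeatedly that the rank of a matrix cannot drop under a small perturbation, and that a matrix depending polynomially on parameters has its maximal rank at generic points.

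**Lemma 4.1.** *Let $0\le l<L$ and $g=g_{l+1}$. Let $y\in Y_l$ be regular, and let $T\subseteq Y_l$ be a subspace.*

*(i) For generic $E\in\mathscr P_g$,*
$$\kappa\bigl((y,E),T\oplus\mathscr P_g\bigr)\le\max\{0,\kappa(y,T)-1\}.$$

*(ii) For generic $\alpha\in\mathscr P_{g-1}$, the derivative of $\Psi_{l+1}$ at $(y,\alpha)$, restricted to $T\oplus\mathscr P_{g-1}$, has rank at least $j_{l+1}-\kappa(y,T)$.*

**Proof.** (i) By (4.2), we need the codimension in $\mathscr P_{j_l+g}$ of the space of all polynomials

$$\dot p_l+E\dot q_l+\dot Eq_l+c(p_l+Eq_l),\qquad v\in T,\ \dot E\in\mathscr P_g,\ c\in\mathbb C.$$

This space contains $q_l\mathscr P_g$, which is the kernel of the surjection $\mathscr P_{j_l+g}\to R$. Its codimension is therefore that of the range of

$$T\oplus\mathbb C\to R,\qquad (v,c)\mapsto\dot p_l+E\dot q_l+cp_l.$$

Take $E=t(1-\xi\lambda)$, where $\xi$ is so small that $1-\xi\lambda$ is invertible in $R$. Replace $v$ by $v/t$ and let $t\to\infty$. It follows that, for generic $E$, the codimension is at most that of

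$$V+\mathbb C\,(1-\xi\lambda)^{-1}p_l\quad\text{in }R.$$

If $V=R$, we are done. Otherwise it suffices to find a small $\xi$ with $(1-\xi\lambda)^{-1}p_l\notin V$. If there were none, expansion in powers of $\xi$ would give $\lambda^ip_l\in V$ for all $i\ge0$. By (3.2), $p_l$ is invertible in $R$, and so $V=R$, a contradiction.

(ii) By (2.4) and (3.1),

$$\frac{\Psi_{l+1}-1}{(1-\sigma_{l+1})\lambda}=F+\alpha q_l\in\mathscr P_{j_{l+1}-1},$$

where $F$ depends only on $y$. The derivative is $\dot F+\alpha\dot q_l+\dot\alpha q_l$, and its range contains $q_l\mathscr P_{g-1}$. The codimension of this range in $\mathscr P_{j_{l+1}-1}$ thus equals that of $\{\dot F+\alpha\dot q_l\mid v\in T\}$ in $R$. Taking $\alpha=t$ constant and letting $t\to\infty$ as in (i), we see that, for generic $\alpha$, it is at most the codimension of $V$. □

### 4.2. A rank formula

For $S\subseteq\{1,\dots,L\}$, let $\rho(S)$ be the generic rank of the derivative of $\Psi_S:=(\Psi_l)_{l\in S}$, with $\rho(\emptyset)=0$.

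**Proposition 4.2.** *If $1\le k\le L$ and $S\subseteq\{1,\dots,k-1\}$, then*

$$\rho(S\cup\{k\})=\min\{\rho(S)+j_k,\ D_k\}. \tag{4.3}$$

**Proof.** The inequality "$\le$" holds because $\Psi_k$ has $j_k$ nonconstant coefficients and all the maps are defined on $X_k$. We prove "$\ge$" by induction on $k$.

If $S=\emptyset$, start from $Y_0$, where $\kappa=0$. Applying Lemma 4.1(i) $k-1$ times and then Lemma 4.1(ii) gives $\rho(\{k\})\ge j_k$.

Now let $l:=\max S<k$. If $l\ge2$, the induction hypothesis and $j_{l-1}\ge l-1$ give

$$\rho(\{l-1,l\})=\min\{j_{l-1}+j_l,D_l\}=D_l.$$

If $l=1$, then $\rho(\{1\})=j_1=D_1$. In both cases, $(\Psi_{l-1},\Psi_l)$ has an injective derivative at generic points of $X_l$. Also, $q_{l-1}(0)\ne0$ at generic points, since $q_{l-1}(0)=l$ if all $\gamma_i=1$. Choose a regular $x\in X_l$ that has these two properties and at which the derivative of $\Psi_S$ has rank $\rho(S)$. Let $T\subseteq X_l$ be the kernel of that derivative, so that $\dim T=D_l-\rho(S)$.

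We claim that, for generic $\gamma_l$, the map

$$(v,\dot\gamma_l,c)\mapsto\dot q_l+cq_l=\dot p_l+\gamma_l\dot q_{l-1}+\dot\gamma_lq_{l-1}+cq_l \tag{4.4}$$

is injective on $T\oplus\mathbb C\oplus\mathbb C$. It suffices to check this for $\gamma_l=0$. So suppose that

$$\dot p_l+\dot\gamma_lq_{l-1}+cp_l=0.$$

Since $l\in S$, we have $\dot\Psi_l=0$, and (2.4) gives

$$(1-\sigma_l)\dot p_l=-\sigma_l\dot\Psi_{l-1}. \tag{4.5}$$

Hence $\dot p_l\in\mathscr P_{j_l-1}$, and the coefficient of $\lambda^{j_l}$ shows that $c=0$. Evaluation at 0 yields $\dot\gamma_l=0$, because $\dot p_l(0)=0$ and $q_{l-1}(0)\ne0$. Thus $\dot p_l=0$. As $\sigma_l>0$, it follows from (4.5) that $\dot\Psi_{l-1}=0$. By the choice of $x$, this forces $v=0$, and the claim is proved.

Choose $\gamma_l\neq0$ for which (4.4) is injective. Then

$$\kappa\bigl((x,\gamma_l),T\oplus\mathbb C\bigr)=j_l+1-(\dim T+2)=\rho(S)-l.$$

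Apply Lemma 4.1(i) $k-1-l$ times, and then Lemma 4.1(ii), always choosing regular parameters. We obtain a point of $X_k$ that extends $x$. Let $T'$ be the sum of $T$ and all the new parameter directions. At this point, $T'$ is the kernel of the derivative of $\Psi_S$, and the derivative of $\Psi_k$ on $T'$ has rank at least $j_k-\max\{0,\rho(S)-k+1\}$. Consequently,

$$\rho(S\cup\{k\})\ge\rho(S)+j_k-\max\{0,\rho(S)-k+1\}=\min\{\rho(S)+j_k,D_k\}.\qquad\square$$

### 4.3. The attainable zeros

Fix integers $0\le m_l\le j_l$, $l=1,\dots,L$, and let $m:=m_1+\dots+m_L$. A point $(\theta_{l,i})\in\mathbb C^m$, where $1\le i\le m_l$, is called *attainable* if there is an $H\in\mathscr H_1(f)$ such that

$$\prod_{i=1}^{m_l}(\lambda-\theta_{l,i})\ \text{ divides }\ \psi_{j_l},\quad l=1,\dots,L. \tag{4.6}$$

By Theorem 2.1, this means that the numbers $1/\theta_{l,i}$ are eigenvalues of $C_{j_l}$, counted with multiplicity.

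We need Rado's theorem [16]. It states that, given finite sets $A_1,\dots,A_r$ in a vector space, one can choose linearly independent vectors $a_i\in A_i$ if, and only if, $\dim\operatorname{span}\bigcup_{i\in I}A_i\ge|I|$ for all $I\subseteq\{1,\dots,r\}$.

Our main result is the following.

**Theorem 4.3.** *For every admissible convergence curve $f$, the set $Z\subseteq\mathbb C^m$ of attainable points has dimension*

$$\min_{0\le k\le L}\Bigl(D_k+\sum_{l>k}m_l\Bigr). \tag{4.7}$$

*In particular, generic points of $\mathbb C^m$ are attainable if, and only if,*

$$m_1+\dots+m_k\le j_k+k-1,\quad k=1,\dots,L. \tag{4.8}$$

*If (4.8) fails, then $Z$ lies in a proper algebraic subset of $\mathbb C^m$.*

**Proof.** By Proposition 3.1, $Z$ is the projection of the set of pairs $(x,\theta)$ with $x\in X_L$ regular and (4.6) satisfied. By Chevalley's theorem, $Z$ is constructible. Hence $Z$ contains all generic points exactly if its dimension is $m$, and it suffices to prove (4.7).

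For $k\ge1$, a regular point of $X_k$ leaves only finitely many possibilities for the $\theta_{l,i}$ with $l\le k$. Therefore $\dim Z\le D_k+\sum_{l>k}m_l$. For $k=0$ this bound is trivial.

For the lower bound, define

$$s_0:=0,\qquad s_l:=\min\{s_{l-1}+m_l,D_l\},\qquad m_l':=s_l-s_{l-1}.$$

Since the $D_l$ increase, $0\le m_l'\le m_l$. Moreover, $s_L$ equals (4.7). We have

$$\sum_{l\in S}m_l'\le\rho(S)\quad\text{for all }S\subseteq\{1,\dots,L\}. \tag{4.9}$$

Indeed, let $k=\max S$. The sum is at most $s_k\le D_k$. By induction on $|S|$, it is also at most $\rho(S\setminus\{k\})+j_k$. Thus (4.9) follows from (4.3).

Since $\rho(\{l\})=j_l$, the polynomial $\Psi_l$ has simple zeros for generic parameters. Choose a regular $x\in X_L$ at which every $\Psi_l$ has simple zeros and all the ranks $\rho(S)$ are attained. Near $x$, the zeros of $\Psi_l$ are holomorphic functions of the parameters. Let $A_l$ be the set of their differentials at $x$. It spans the same space as the differentials of the coefficients of $\Psi_l$, so that $\bigcup_{l\in S}A_l$ spans a space of dimension $\rho(S)$.

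By (4.9), Rado's theorem applies to the family in which each $A_l$ is listed $m_l'$ times. We can therefore select $m_l'$ zeros of each $\Psi_l$ such that all $s_L$ differentials are linearly independent. The values of the selected zeros near $x$ fill an open subset of $\mathbb C^{s_L}$. Adding any $m_l-m_l'$ further zeros of each $\Psi_l$ gives points of $Z$. Hence a coordinate projection of $Z$ contains this open set, and $\dim Z\ge s_L$. □

Note that (4.7) depends on $f$ only through the positions of the stagnant steps.

We call a set of steps *free* for $\mathscr H_b(f)$ if generic choices of all the zeros at these steps are attained simultaneously by matrices in $\mathscr H_b(f)$.

**Corollary 4.4.** *Let $f$ be strictly decreasing. In $\mathscr H_1(f)$, one can prescribe $m_n\le n$ generic zeros of $\psi_n$, $n=1,\dots,N$, if, and only if, $m_1+\dots+m_n\le2n-1$ for all $n$. The steps $n_1<\dots<n_k$ are free if, and only if,*

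$$n_i>n_1+\dots+n_{i-1},\quad i=2,\dots,k. \tag{4.10}$$

*A largest free set has $\lfloor\log_2N\rfloor+1$ elements.*

**Proof.** Here $j_l=l$, and the first two assertions restate (4.8). By induction, (4.10) implies $n_i\ge2^{i-1}$, and $n_i=2^{i-1}$ satisfies (4.10). □

## 5. Arbitrary zeros and multiplicities

Theorem 4.3 allows an exceptional set, which might contain all data with multiple zeros. In this section we prove two results that have no exceptional set.

### 5.1. A single step

The following argument adapts Friedland's approach to the multiplicative inverse eigenvalue problem [10]. For $n=N$ and $f_N=0$, the statement concerns the spectrum of $\tilde H_N$ and overlaps with [6].

**Theorem 5.1.** *Let $f$ be admissible, let $n$ be an active step, and let $\pi$ be a polynomial of degree $n$ with $\pi(0)=1$. Then $\psi_n=\pi$ for some $H\in\mathscr H_1(f)$.*

**Proof.** Let $n=j_k$, and set all $\gamma_l=1$. Let $F:\mathbb C^n\to\mathbb C^n$ map the coefficients of $\alpha_1,\dots,\alpha_k$ to the nonconstant coefficients of $\Psi_k$. Replacing each $\alpha_l(\lambda)$ by $t\alpha_l(t\lambda)$ replaces $\Psi_k(\lambda)$ by $\Psi_k(t\lambda)$. Thus $F$ is weighted homogeneous with positive weights.

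We show that $F^{-1}(0)=\{0\}$. For any choice of the $\alpha_l$, the polynomials $q_l$ and $p_l$ have the same degree, and the ratio of their leading coefficients is a positive integer. This follows by induction. If $\alpha_l\ne0$, then $\deg p_l>\deg p_{l-1}$ and the ratio is 1. If $\alpha_l=0$, then $p_l=p_{l-1}$ and the ratio increases by 1. Now let $l\le k$ be the last index with $\alpha_l\ne0$. By (2.4),

$$\Psi_k=\sigma\Psi_{l-1}+(1-\sigma)p_l,\qquad \sigma:=\sigma_l\cdots\sigma_k<1.$$

Since $\deg p_l>\deg\Psi_{l-1}$, the polynomial $\Psi_k$ is not constant.

Homogeneity and $F^{-1}(0)=\{0\}$ imply that $F$ is proper. A proper holomorphic map $\mathbb C^n\to\mathbb C^n$ is surjective [17, Section 15.1], so $\Psi_k=\pi$ for some parameters. The coefficient of $\lambda^n$ in $\Psi_k$ is $1-\sigma_k$ times the product of the coefficients of $\lambda^{g_l-1}$ in $\alpha_l$, $l\le k$. Hence these parameters are regular. Choose regular $\alpha_{k+1},\dots,\alpha_L$ and apply Proposition 3.1. □

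### 5.2. Recurrences defined by moments

For the rest of Section 5, $b\ge1$ is arbitrary and $f$ is strictly decreasing, so that $j_l=l$. We use the classical connection between banded recurrences and vector orthogonal polynomials [19], together with a finite variant of Mahler's perfect systems [13].

Consider linear functionals $\mathscr L_1,\dots,\mathscr L_b$ on the polynomials, with moments $\mu_{a,k}=\mathscr L_a(\lambda^k)$. Let $\nu=(\nu_1,\dots,\nu_b)$ be a vector of nonnegative integers, and put $r=|\nu|:=\sum_a\nu_a$. Define the $r\times(r+1)$ matrix

$$B_\nu:=[\mu_{a,i+k}],\qquad\text{with rows }(a,i),\ 0\le i<\nu_a,\quad\text{and columns }k=0,\dots,r.$$

For $\varepsilon\in\{0,1\}$, let $\Delta_\nu^\varepsilon$ be the determinant of the columns $\varepsilon,\dots,\varepsilon+r-1$. Empty determinants equal 1.

For $s=bi+a$ with $i\geq0$ and $1\le a\le b$, put $\ell_s(p):=\mathscr L_a(\lambda^ip)$. Let $\nu(r)$ be the index whose rows correspond to $\ell_1,\dots,\ell_r$. Thus $|\nu(r)|=r$ and $\nu(r)_a\le\lceil r/b\rceil$.

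If $\Delta_{\nu(r)}^0$ and $\Delta_{\nu(r)}^1$ are nonzero, then the conditions

$$p_r\in\mathscr P_r,\qquad p_r(0)=1,\qquad \ell_1(p_r)=\dots=\ell_r(p_r)=0 \tag{5.1}$$

determine a unique polynomial, and its degree is $r$. By Cramer's rule,

$$p_r(\lambda)=\frac1{\Delta^1_{\nu(r)}}\sum_{k=0}^r(-\lambda)^k\det\bigl(B_{\nu(r)}\text{ without column }k\bigr). \tag{5.2}$$

Suppose that all $\Delta_\nu^\varepsilon$ are nonzero. Then $\ell_{r+1}(p_r)\ne0$, because $\Delta^0_{\nu(r+1)}\ne0$. For $r\ge b$, write $\lambda p_r=\sum_{j\le r+1}c_jp_j$, and apply $\ell_1,\dots,\ell_{r-b+1}$ in turn. Since $\ell_s(\lambda p_r)=\ell_{s+b}(p_r)$, we find that $c_j=0$ for $j<r-b$ and that $c_{r-b}\ne0$. Hence the $p_r$ satisfy a recurrence (2.1), (2.3). By Lemma 2.3, they belong to a matrix in $\mathscr H_b(f)$, whose quasi-kernel polynomials are given by (2.4).

We shall construct the moments in stages. A *table* is a finite list of moments $\mu_{a,k}$, $0\le k\le d_a$, $1\le a\le b$, where $d_a\ge-1$. It is *perfect* if every $\Delta_\nu^\varepsilon$ that involves only moments from the table is nonzero. The empty table is perfect.

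**Lemma 5.2.** *A perfect table remains perfect if a moment $\mu_{a,d_a+1}$ is appended, provided that finitely many values are avoided.*

**Proof.** Finitely many determinants $\Delta_\nu^\varepsilon$ become newly defined. Each contains the new moment exactly once, in row $(a,\nu_a-1)$ and in the last column. The cofactor of this entry is $\pm\Delta^\varepsilon_{\nu-e_a}$, which involves only old moments and is therefore nonzero. □

In the next lemma, one moment of each functional is made large. This renders $p_1,\dots,p_{n-1}$ almost independent of $p_n$.

**Lemma 5.3.** *Let $n\ge1$, and let a perfect table with $d_1=\dots=d_b=n-2$ be given. Let $\pi$ have degree $n$ and $\pi(0)=1$. Then the table has a perfect extension with*

$$d_a=n+\nu(n)_a-1,\quad a=1,\dots,b, \tag{5.3}$$

*for which (5.1) and (2.4) give $\psi_n=\pi$. If the table and $\pi$ are real, the extension can be chosen real.*

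**Proof.** Let $U$ be the set of polynomials $p$ of degree $n$ with $p(0)=1$. For $p\in U$, $\tau\in\mathbb R^b$ and $t>0$, define $\mathscr L_a$ by the given moments, by $\mu_{a,n-1}=t\tau_a$, and by the requirement that it vanish on all multiples of $p$. Then

$$\mu_{a,k}=\mu^0_{a,k}(p)+t\tau_a\eta_{k-n+1}(p), \tag{5.4}$$

where $\eta_{k-n+1}$ is the coefficient of $\lambda^{n-1}$ in the remainder of $\lambda^k$ modulo $p$. The functions $\mu^0_{a,k}$ and $\eta_j$ are continuous on $U$. Also, $\eta_0=1$, and $\eta_j=0$ for $j<0$.

*Step 1: leading coefficients in $t$.* Let $1\le r=|\nu|\le n$ and $u:=\max_a\nu_a$. Call column $k$ of $B_\nu$ *low* if $k<n-u$, and *high* otherwise. Low columns contain only given moments. Let $w_k$ be the vector whose entry in row $(a,i)$ is $\tau_a$ if $i+k=n-1$, and 0 otherwise. By (5.4), the coefficient of $t$ in a high column $k$ is

$$w_k+\eta_1w_{k-1}+\dots+\eta_{k-n+u}w_{n-u}.$$

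Consider an $r\times r$ minor of $B_\nu$ that has $\omega$ high columns. It is a polynomial in $t$ of degree at most $\omega$. If its high columns are $n-u,\dots,n-u+\omega-1$, then column operations show that the coefficient of $t^\omega$ is

$$\det[\,\text{its low columns},\ w_{n-u},\dots,w_{n-u+\omega-1}\,]. \tag{5.5}$$

This expression does not depend on $p$.

*Step 2: the choice of $\tau$.* Let $\varepsilon+r\le n$. Since $n-u\ge\varepsilon$, formula (5.5) applies to $\Delta_\nu^\varepsilon$, with $\omega=\max\{0,\varepsilon+r-n+u\}$. We claim that (5.5) is then a nonzero polynomial in $\tau$.

If $\omega=0$, this holds because the given table is perfect. If $\omega>0$, take $\tau=e_a$ for an index $a$ with $\nu_a=u$. The vectors $w_k$ in (5.5) become the unit vectors of the rows $(a,i)$ with $n-\varepsilon-r\le i<u$. So (5.5) equals $\pm\Delta^\varepsilon_{\nu-\omega e_a}$. This determinant involves only given moments and is nonzero, which proves the claim.

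Fix $\tau\in\mathbb R^b$ at which none of these finitely many polynomials vanishes. For every compact $K\subset U$ and all sufficiently large $t$, we then have $\Delta_\nu^\varepsilon\ne0$ for all $p\in K$ and all $\nu,\varepsilon$ with $\varepsilon+|\nu|\le n$.

For $|\nu|=n$, the matrix $B_\nu$ thus has rank $n$, and its kernel is spanned by the coefficient vector of $p$. Since $p(0)\ne0$, also $\Delta^1_\nu\ne0$. Altogether, for $p\in K$ and large $t$,

$$\Delta^0_\nu\Delta^1_\nu\ne0\quad\text{for all }|\nu|\le n,\qquad\text{and}\qquad p_n=p. \tag{5.6}$$

*Step 3: the earlier polynomials.* Let $1\le r\le n-1$, and let $\omega$ be the number of high columns of $B_{\nu(r)}$. Column 0 is low. By Step 2, the denominator in (5.2) has exact degree $\omega$ in $t$, with a leading coefficient independent of $p$. In the numerator, a minor that omits a high column has degree less than $\omega$. A minor that omits a low column has degree at most $\omega$, and by (5.5) its coefficient of $t^\omega$ is independent of $p$.

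Hence, as $t\to\infty$, the polynomial $p_r$ converges to a limit independent of $p$, uniformly for $p$ in compact subsets of $U$. By (2.4), the same is true of $\psi_{n-1}$, which we now write as $\psi_{n-1}[p,t]$. Its limit $\psi^\infty$ lies in $\mathscr P_{n-1}$, and $\psi^\infty(0)=1$.

*Step 4: a fixed point.* The polynomial $p^*:=(\pi-\sigma_n\psi^\infty)/(1-\sigma_n)$ lies in $U$. Let $K\subset U$ be a closed ball of positive radius about $p^*$ in the affine space $\{p\in\mathscr P_n\mid p(0)=1\}$. For large $t$, (5.6) holds on $K$, and

$$p\mapsto\frac{\pi-\sigma_n\psi_{n-1}[p,t]}{1-\sigma_n}$$

maps $K$ continuously into itself. By Brouwer's theorem, it has a fixed point $p$. For this $p$, (2.4) and $p_n=p$ give $\psi_n=\pi$. For real data, we use the ball of real polynomials.

*Step 5: the new table.* Retain only the moments specified by (5.3). They include all entries of $B_{\nu(r)}$ for $r\le n$, and so they determine $p_1,\dots,p_n$. Suppose that some $\Delta^\varepsilon_\nu$ with $r=|\nu|>n$ involved only these moments. For each $a$ with $\nu_a>0$, we would have $\nu_a+r-2\le n+\nu(n)_a-1$, and hence $\nu_a\le\nu(n)_a$. Summation gives $r\le n$, a contradiction. Therefore (5.6) shows that the new table is perfect. □

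### 5.3. Several steps

We can now give a converse of Theorem 2.1 that covers several steps and all multiplicities.

**Theorem 5.4.** *Let $b\ge1$, let $f$ be strictly decreasing, and let $1\le n_1<\dots<n_k\le N$ satisfy*

$$n_{i+1}>n_i+\lceil n_i/b\rceil,\quad i=1,\dots,k-1. \tag{5.7}$$

*For any polynomials $\pi_i$ of degree $n_i$ with $\pi_i(0)=1$, there is an $H\in\mathscr H_b(f)$ such that $\psi_{n_i}=\pi_i$ for all $i$. If the $\pi_i$ are real, $H$ can be chosen real.*

*Consequently, matrices $G_i$ of orders $n_i$ are similar to the matrices $C_{n_i}$ of a single $H\in\mathscr H_b(f)$ if, and only if, each $G_i$ is nonsingular and nonderogatory.*

**Proof.** Start with the empty table. For $i=1,\dots,k$, use Lemma 5.2 to extend the current table until all $d_a$ equal $n_i-2$, and then apply Lemma 5.3 with $n=n_i$ and $\pi=\pi_i$. By (5.3) and (5.7), for $i<k$ the resulting table satisfies

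$$d_a\le n_i+\lceil n_i/b\rceil-1\le n_{i+1}-2,$$

so that the process can be continued. Later extensions do not change $\psi_{n_i}$.

After the last stage, extend all $b$ moment sequences indefinitely by Lemma 5.2. Then all $\Delta^\varepsilon_\nu$ are nonzero, and the discussion following (5.2) yields $H$. For real $\pi_i$, all choices can be made real.

For the last assertion, $C_{n_i}$ is nonderogatory by Theorem 2.1, and it is nonsingular because $\deg\psi_{n_i}=n_i$. Conversely, take $\pi_i(\lambda)=\det(I-\lambda G_i)$, and recall that nonderogatory matrices with the same characteristic polynomial are similar. □

The growth factor $1+1/b$ in (5.7) is optimal, in the following sense.

**Corollary 5.5.** *Let $f$ be strictly decreasing. A largest free set of steps for $\mathscr H_b(f)$ has*

$$\frac{\log N}{\log(1+1/b)}+O(1) \tag{5.8}$$

*elements, where the bound on the $O(1)$ term depends only on $b$. The same formula holds if all choices of finite nonzero zeros, and not just generic ones, are required to be attainable.*

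**Proof.** Let $n_1=1$ and $n_{i+1}=n_i+\lceil n_i/b\rceil+1$. Then $n_{i+1}+2b\le(1+1/b)(n_i+2b)$, and Theorem 5.4 gives the lower bound in both cases.

Conversely, let $n_1<\dots<n_k$ be free, and put $s_i:=n_1+\dots+n_i$. The monic multiples of $\varphi_1,\dots,\varphi_n$ depend on at most $(b+1)n$ recurrence coefficients. For fixed $f$, by (2.4), $\psi_1,\dots,\psi_n$ are rational functions of these coefficients. Hence $s_i\le(b+1)n_i$, or equivalently $s_i\ge(1+1/b)s_{i-1}$. It follows that $(1+1/b)^{k-1}\le s_k\le(b+1)N$. □

## 6. QMR and GMRES

We now interpret the case $b=1$ for linear systems with a nonsingular $N\times N$ matrix $A$ and an initial residual $r_0$ of unit length.

In QMR, the basis polynomials are orthogonal with respect to the bilinear form

$$[\varphi,\psi]:=s_0^{\mathrm T}\psi(A)\varphi(A)r_0,$$

where $s_0$ is a second starting vector. They are scaled so that $\|\varphi_j(A)r_0\|_2=1$ for $j<N$, and the residuals are $r_n=\psi_n(A)r_0$ (see [7, Section 6.2]). We call a run *complete* if it takes $N$ steps without look-ahead, i.e., if $[\varphi_j,\varphi_j]\ne0$ for $j<N$.

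**Proposition 6.1.** *Let $f$ be a convergence curve with $f_N=0$. The sequences $\psi_1,\dots,\psi_N$ arising from $\mathscr H_1(f)$ are exactly the sequences of residual polynomials of complete QMR runs with quasi-residual norms $f$. In such a run, $\psi_N(\lambda)=\det(I-\lambda A^{-1})$. Each sequence can be realized by a run in which QMR coincides with GMRES and $\|r_n\|_2=f_n$ for all $n$.*

**Proof.** In a complete run, $H$ is tridiagonal, $h_{N+1,N}=0$, and $\tilde H_N$ is similar to $A$. For $1\le j<N$,

$$h_{j,j+1}[\varphi_{j-1},\varphi_{j-1}]=[\lambda\varphi_j,\varphi_{j-1}]=h_{j+1,j}[\varphi_j,\varphi_j]\ne0.$$

Thus $H\in\mathscr H_1(f)$, and the formula for $\psi_N$ follows from Section 2.1.

Conversely, given $H\in\mathscr H_1(f)$, take $A=\tilde H_N$ and $r_0=s_0=e_1$. By (2.1), $\varphi_j(A)r_0=e_{j+1}$ for $j<N$. Hence $[\varphi_j,\lambda^i]=e_1^{\mathrm T}A^ie_{j+1}$, which is zero for $i<j$ and nonzero for $i=j$. The run is therefore complete. Its basis polynomials of degree less than $N$ are the $\varphi_j$, up to factors of modulus one, which do not affect (2.2). The basis vectors are orthonormal, so the quasi-residual norms are the true residual norms, and these are minimal. □

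Theorems 4.3 and 5.1, and Theorem 5.4 with $b=1$, thus apply to complete QMR runs, with the spectrum of $A$ as the zero set at step $N$. For instance, let $N=2^k-1$. Then one can prescribe simultaneously any strictly decreasing residual norms ending in 0, any nonzero eigenvalues of $A$, and any finite nonzero zeros of the residual polynomials at the steps $1,3,7,\dots,2^{k-1}-1$. By Corollary 4.4, no set of $k+1$ steps is free for the given quasi-residual norms.

## 7. Examples

In both examples, $f$ is any strictly decreasing curve.

### 7.1. Example 1

Let $b=1$. The steps 1 and 2 satisfy (4.10) and are therefore free. However, $\psi_1$ and $\psi_2$ determine $p_1$ and $p_2$ by (2.4), and these two polynomials must be coprime. Data for which $p_1$ divides $p_2$ are thus not attainable in $\mathscr H_1(f)$. Hence the word "generic" cannot be dropped from Theorem 4.3, and the strict inequality in (5.7) cannot in general be replaced by a weak one.

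### 7.2. Example 2

Condition (4.8) says that, up to each step, there are at least as many parameters as prescribed zeros. For wider bands, such a count need not be sufficient.

Let $b=4$ and $N=8$, and consider the steps $1,2,3,4,5,7,8$. The monic recurrence up to step $n$ has $\sum_{j\le n}\min\{j,5\}$ coefficients. At the chosen steps, these numbers are $1,3,6,10,15,25,30$. The accumulated numbers of zeros are $1,3,6,10,15,22,30$, so the count is satisfied.

Define $\mathscr L$ on $\mathscr P_8$ by $\mathscr L(1)=1$ and $\mathscr L(p_j)=0$ for $1\le j\le8$. By (2.3), $\mathscr L(\lambda p_j)=0$ for $j=5,6,7$. The polynomial $F:=\psi_7-\sigma_6\sigma_7\psi_5$ is a linear combination of $p_6$ and $p_7$ and has degree 7. Thus $\mathscr L$ annihilates

$$p_1,\ \dots,\ p_5,\ \lambda p_5,\ F,\ \lambda F.$$

These polynomials have the degrees $1,\dots,8$, and they are determined by $\psi_1,\dots,\psi_5,\psi_7$. Therefore $\mathscr L$ is determined by the same data. Now $\mathscr L(p_8)=0$ means that $\mathscr L(\psi_8-\sigma_8\psi_7)=0$. This affine condition on $\psi_8$ is nontrivial, since the polynomial $\sigma_8\psi_7+1-\sigma_8$ violates it. Hence the chosen steps are not free.

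## 8. Concluding remarks

Freund's theorem describes the zeros of one quasi-kernel polynomial at a time. For three-term recurrences with nonzero outer coefficients, we have determined how much freedom the zeros of the whole sequence have once the convergence curve is fixed. For strictly decreasing curves, every bandwidth and steps separated as in (5.7), we have shown that the matrices $C_n$ are restricted, up to similarity, only by being nonsingular and nonderogatory.

Several questions remain open. We have not described the exceptional set in Theorem 4.3, and Theorem 5.4 does not cover stagnation. For $b\ge2$, we have found the maximal number of free steps up to an additive constant, but no exact criterion; Example 2 shows that counting parameters does not provide one in general. Finally, the block tridiagonal recurrences produced by look-ahead steps have not been treated.
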